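# Efficient Completion of Low Sign-Rank Matrices with Massart and Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering a random $n\times n$ matrix of rank $d$ from noisy signs of a few of its entries. An adversary who knows the matrix chooses a separate flipping probability for each entry, so there is no link function. For Massart noise with any bound $\eta<\frac12$, we give a polynomial-time algorithm that recovers the matrix and its signs to error $\epsilon$ from $\mathrm{poly}(d,\frac1\epsilon,\frac1{1-2\eta})\cdot n\log n$ entries. For Tsybakov noise with exponent $\alpha\in(0,1)$, it uses $\mathrm{poly}(d)\,(\frac1\epsilon)^{O(1/\alpha)}\, n\log n$ entries. To our knowledge, earlier guarantees required a link function, a rank-constrained risk minimizer, or a number of entries per row exponential in $d$. The algorithm decreases the squared loss along low-rank directions, reweighted around its current decision boundary. Our main structural result is that every approximate stationary point of this process is accurate.

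## 1 Introduction

One-bit matrix completion is a basic model of collaborative filtering. Each user and each item has an unobserved feature vector, and a user likes an item when the two vectors have positive inner product. The learner sees noisy responses for a few pairs and must predict the rest. Each row is thus a halfspace learning problem whose examples are hidden.

Efficient algorithms for this task usually assume that the law of a response is one fixed function of the inner product, called the link. In the theory of halfspaces, such assumptions have been replaced by the Massart and Tsybakov conditions [Massart and Nédélec, 2006; Tsybakov, 2004], which let the noise vary arbitrarily between examples. We study matrix completion under these conditions.

**Definition 1 (Sign completion with instance-dependent noise).** Let $d\ge2$, and let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. Put
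$$A_{ij}=\sqrt d\,\langle u_i,v_j\rangle,\qquad T_{ij}=\operatorname{sign}(A_{ij}).$$
After seeing these vectors, an adversary chooses for each entry a distribution on $[-1,1]$, with mean $M_{ij}$. Responses $R_{ij}$ are drawn once, independently, from these distributions. The learner observes $(i,j,R_{ij})$ at $N$ independent uniform positions.

- The noise is *$\lambda$-Massart* if $T_{ij}M_{ij}\ge\lambda$ for all $i,j$.
- The noise is *$(A_0,\alpha)$-Tsybakov*, for $A_0\ge1$ and $\alpha\in(0,1)$, if $T_{ij}M_{ij}\ge0$ for all $i,j$ and, for every $t>0$, at most an $A_0t^{\alpha/(1-\alpha)}$ fraction of the entries have $|M_{ij}|\le t$.

Standard Gaussian factors give the same law of $T$. Flipping each sign with its own probability $\eta_{ij}\le\eta$ gives $\lambda=1-2\eta$. The response $0$ models a user who declines to answer, with a probability that may depend on all hidden vectors. The adversary can also plant a decoy: for any sign matrix $T'$, the mean $M=\frac{1+\lambda}2T+\frac{1-\lambda}2T'$ is $\lambda$-Massart. In particular, $M$ need not be close to any low-rank matrix.

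Three lines of work bear on this problem.

- Rank-$d$ matrices have few sign patterns, so empirical risk minimization succeeds with $\tilde O(nd/(\lambda\epsilon)^2)$ entries [Srebro et al., 2004]. Lee and Wang [2021] obtain margin-dependent rates for low-rank sign structures. These guarantees concern the global optimum of a rank-constrained problem, for which no efficient algorithm is known.
- Convex likelihood methods are efficient when there is a known smooth link [Davenport et al., 2014; Cai and Zhou, 2013]. Ganti et al. [2015] allow an unknown monotone Lipschitz link, still common to all entries.
- Singular value thresholding estimates $M$ when $M_{ij}$ is a Lipschitz function of $(u_i,v_j)$. The number of entries it needs per row grows exponentially with $d$ [Chatterjee, 2015; Xu, 2018].

These results leave open whether a polynomial-time algorithm can tolerate Massart noise with polynomially many entries per row.

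**Our contributions.** We show that it can, for every $\eta<\frac12$, and we extend the result to Tsybakov noise with every exponent (Theorem 6 and Corollary 7). The algorithm outputs a rank-$d$ matrix that approximates $A$ itself as well as its signs. The dependence on $n$ is optimal up to the logarithm, since an unobserved row cannot be predicted. The polynomial in $d$, $1/\epsilon$ and $1/\lambda$ has an absolute but large degree, which we do not optimize. We also show that approximating $M$ in operator norm cannot by itself give such a bound (Proposition 8).

| Work | Noise model | Entries | Efficient? |
|---|---|---|---|
| Srebro et al. [2004] | Massart | $\tilde O(nd/(\lambda\epsilon)^2)$ | Not known |
| Davenport et al. [2014] | Known smooth link | $\tilde O(nd)\,\mathrm{poly}(1/\epsilon)$, link-dependent | Yes |
| Chatterjee [2015], Xu [2018] | $M$ Lipschitz in $(u_i,v_j)$ | $\tilde O(n)\,(1/\epsilon)^{O(d)}$, to estimate $M$ | Yes |
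| This work | Massart | $\mathrm{poly}(d/(\lambda\epsilon))\,n\log n$ | Yes |
| This work | Tsybakov | $\mathrm{poly}(d)\,(A_0/\epsilon)^{O(1/\alpha)}\,n\log n$ | Yes |

*Table 1: Guarantees for sign completion. The first three rows do not need the factors to be spherical.*

The proof has three main ideas.

**Key idea 1: Stationarity forces one-sided moment inequalities.** We maintain a predictor $P$ of the responses. Suppose that no low-rank update, restricted to a region and reweighted by $1/|P|$, improves its squared loss. Then on that region $\operatorname{sign}(P)$ has nearly nonnegative correlation with every low-degree polynomial of $A$ that has the sign of $A$. The margin $\lambda$ affects how precise stationarity must be. It does not affect the degree of the polynomial.

**Key idea 2: Low-rank matrices cannot concentrate on a thin band.** Our regions come from a current estimate of $A$, whose error the adversary influences. We show that a nonnegative matrix of moderate nuclear norm cannot put much more than its proportional share of mass on $\{|A_{ij}|\le t\}$, however small $t$ is. This controls the error near the boundary with no independence assumption.

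**Key idea 3: A self-bounding inequality.** We refit the hidden vectors to $\operatorname{sign}(P)$ by convex programming. The error $D$ of the refit is controlled by the sign mistakes. At a stationary point, the first two ideas control the sign mistakes by $D$. Polynomials of degree at most $q$ give, in essence, $D^2\lesssim q^{-1/2}D^2$. A constant degree therefore suffices for every target accuracy, and no warm start is needed.

## 2 Related Work

**Halfspaces with Massart and Tsybakov noise.** With observed features, Awasthi et al. [2016] combined localization near the boundary with polynomial regression to handle every constant $\eta<\frac12$. Fully polynomial algorithms followed [Zhang et al., 2020; Diakonikolas et al., 2020a], the latter by showing that stationary points of a non-convex loss are accurate. We use two techniques from this literature. Testing a hypothesis against a squared polynomial restricted to a band is due to Diakonikolas et al. [2020b]. Reweighting by the inverse of the predicted margin is due to Chen et al. [2020]. The distribution-specific analyses rely on the law of the features inside a band. Here the features are only estimated, and the estimates need not be well distributed.

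**Robust matrix completion and ranking.** Cheng and Ge [2018] and Kelner et al. [2024] let an adversary raise sampling probabilities, but they observe real entries of a low-rank matrix. Noisy sorting [Mao et al., 2018] imposes Massart noise on the rank-two pattern $\operatorname{sign}(s_i-s_j)$. Zhang and Chen [2025] analyze a combinatorial estimator for ranking under weaker conditions. Our interest is in growing rank.

**Latent geometric graphs.** The matrix $T$ encodes a bipartite spherical random geometric graph. Spectral recovery of latent positions under a common link is studied by Araya and De Castro [2019] and Eldan et al. [2022], and our refit uses the same spectral gap. Göbel et al. [2026] give information-theoretic thresholds for noisy bipartite latent-space graphs.

**Other tools.** Our descent is an energy-decrement argument of the kind used for weak regularity [Frieze and Kannan, 1999] and multicalibration [Hébert-Johnson et al., 2018]. Certifiable moment bounds come from robust statistics [Hopkins and Li, 2018; Kothari et al., 2018].

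## 3 Preliminaries

We write $\hat{\mathbb E}_i$, $\hat{\mathbb E}_j$ and $\hat{\mathbb E}$ for averages over rows, columns and entries. Inside an average, operations on $n\times n$ matrices are entrywise. Elsewhere $\circ$ denotes the entrywise product. The Euclidean norm is $|\cdot|$, and $\operatorname{sign}(0)=1$. The matrices $U,V$ have rows $u_i,v_j$.

Let $\|H\|_{\rm o}$ and $\|H\|_{\rm n}$ be the operator and nuclear norms divided by $n$. We use two standard bounds:
$$|\hat{\mathbb E}[HF]|\le\|H\|_{\rm o}\|F\|_{\rm n},\qquad \big\|(\langle x_i,y_j\rangle)_{ij}\big\|_{\rm n}\le\big(\hat{\mathbb E}_i|x_i|^2\,\hat{\mathbb E}_j|y_j|^2\big)^{1/2}.\tag{1}$$

**Constants.** Fix $\epsilon\in(0,\frac12]$ and $\lambda\in(0,1]$. The proof uses an integer $k\ge2$ and $q=4k$. The symbols $C$, $C_1$ and $\lesssim$ involve absolute constants that *do not depend on $q$*. We choose $k$ large, then $c_0$ small, then $C_0$ large; all three are absolute constants. We assume throughout that
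$$n\ge(d/(\lambda\epsilon))^{C_0}.$$

We write $\mathrm{ngl}$ for any quantity of magnitude at most $(d/(\lambda\epsilon))^{C'}n^{-1/8}$, where $C'$ depends only on $q$ and $c_0$. Since $C_0$ is chosen last, such terms can be made smaller than any fixed power of $\lambda\epsilon/d$.

Let $\epsilon_0$ be the largest power of two not exceeding $c_0\epsilon^2$, and let $\mathcal T$ be the set of powers of two in $[\epsilon_0,2]$. With $C_1\ge1$ from Lemma 4 below, put
$$\gamma=n^{-1/8},\qquad \tau=\lambda(\epsilon_0/d)^{2q},\qquad L=8\sqrt{C_1q}.$$

**Certified moments.** Let $\mathcal L$ be the set of linear functionals $\Lambda$ on degree-$q$ forms in $w\in\mathbb R^{2n}$ such that $\Lambda(|w|^q)=1$ and $\Lambda(f^2)\ge0$ for every form $f$ of degree $q/2$. Evaluation at a unit vector belongs to $\mathcal L$. For a matrix $X$ with rows $x_i$, define
$$\mathcal C=\Big\{X\in\mathbb R^{n\times 2n}:\ |x_i|\le1\ \ \forall i,\quad \hat{\mathbb E}_i\Lambda(\langle x_i,w\rangle^q)\le2(q/d)^{q/2}\ \ \forall\Lambda\in\mathcal L\Big\}.$$
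This set is convex. Indeed, the second derivative of $x\mapsto\Lambda(\langle x,w\rangle^q)$ in direction $y$ is $q(q-1)\Lambda(\langle x,w\rangle^{q-2}\langle y,w\rangle^2)\ge0$.

A *frame* is a matrix $O\in\mathbb R^{d\times2n}$ with orthonormal rows. Let $\sigma=\mathbb E|\langle u_1,v_1\rangle|$. Since $\mathbb EA_{11}^2=1$ and $\mathbb EA_{11}^4\le3$, we have $3^{-1/2}\le\sigma\sqrt d\le1$.

The analysis uses the randomness of the factors only through the next definition.

**Definition 2 (Regular factors).** The factors are *regular* if the following hold, also with rows and columns exchanged.

- **(R1)** $\|d\,\hat{\mathbb E}_iu_iu_i^\top-I\|_{\rm op}\le\gamma$, and $UO\in\mathcal C$ for every frame $O$.
- **(R2)** The matrix $K=T-\sigma d\,UV^\top$ satisfies $\|K\|_{\rm o}\le\sigma/3+\mathrm{ngl}$, and $|\hat{\mathbb E}_jK_{ij}v_j|\le\mathrm{ngl}$ for every $i$.
- **(R3)** For every $i$ and $t>0$, we have $\hat{\mathbb E}_j\mathbf 1\{|A_{ij}|\le t\}\le Ct+\mathrm{ngl}$. Moreover, for $p\in\{4,q\}$ and every unit $w\in\mathbb R^d$,
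$$\hat{\mathbb E}_j\big[\mathbf 1\{|A_{ij}|\le t\}(\sqrt d\langle w,v_j\rangle)^p\big]\le(Cp)^{p/2}\min(t,1)+\mathrm{ngl}.$$
- **(R4)** For $p\in\{2,q\}$, every $t>0$, and every entrywise nonnegative $F$,
$$\hat{\mathbb E}\big[\mathbf 1\{|A|\le t\}F\big]\le Cp^2t\Big(\hat{\mathbb E}F+(3p/d)^{p/2}\|F\|_{\rm n}\Big)+\mathrm{ngl}\cdot\|F\|_{\rm n}.$$

Property (R4) is the precise form of Key idea 2. The matrix $F$ may depend on the factors in any way.

**Lemma 1.** The factors are regular with probability $1-O(n^{-1/4}\log n)$.

All lemmas are proved in the appendices.

## 4 Algorithm

Algorithm 1 alternates between fitting vectors to the current signs and improving the predictor near the fitted boundary.

> **Algorithm 1: Sign completion**
>
> **Input:** $d,\lambda,\epsilon$. Set $P\leftarrow0\in\mathbb R^{n\times n}$ and $m\leftarrow\lceil Cn\log n/\tau^2\rceil$.
>
> **Repeat** at most $\lfloor2/\tau^2\rfloor+1$ times:
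>
> 1. Set $S\leftarrow\operatorname{sign}(P)$ and $B\leftarrow\mathrm{Refit}(S)$.
> 2. For $s\in\{\pm1\}$ and $t\in\mathcal T$, set
> $$W^{s,t}_{ij}\leftarrow\mathbf 1\{S_{ij}=s,\ sB_{ij}\le Lt/2\}\cdot\frac{\lambda}{\max(|P_{ij}|,\lambda)}.$$
> 3. Take $m$ new observations. For each $(s,t)$, sum over them to form
> $$\hat H^{s,t}\leftarrow\frac{n^2}m\sum_{(i,j)}(R_{ij}-P_{ij})W^{s,t}_{ij}\,e_ie_j^\top.$$
> 4. If $\|\hat H^{s,t}\|_{\rm o}\le\tau$ for all $(s,t)$, **return** a best rank-$d$ approximation $\hat A$ of $B$ in Frobenius norm.
> 5. Otherwise take a violating pair $(s,t)$ and top unit singular vectors $f,g$ of $\hat H^{s,t}$. Set $P\leftarrow P+\frac{\tau n}2W^{s,t}\circ(fg^\top)$ and clip its entries to $[-1,1]$.

### 4.1 Finding a stationary predictor

Up to scaling, $(P-M)\circ W$ is the gradient at $F=0$ of $F\mapsto\hat{\mathbb E}(M-P-WF)^2$. We call $P$ *stationary* if the weights computed from it in steps 1 and 2 satisfy
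$$\|(M-P)\circ W^{s,t}\|_{\rm o}\le2\tau\qquad\text{for all }s,t.\tag{2}$$
The weights may change abruptly between rounds. This does not affect termination, because every round decreases the same squared loss.

**Lemma 2.** For any fixed factors and response distributions, with probability $1-O(n^{-1/4})$ Algorithm 1 returns in step 4 with a stationary $P$. It uses $O(\tau^{-4}n\log n)$ observations.

### 4.2 Refitting the hidden vectors

> **Algorithm 2: $\mathrm{Refit}(S)$**
>
> 1. Find $X,Y\in\mathbb R^{n\times2n}$, with rows $x_i,y_j$, that maximize $\hat{\mathbb E}[S_{ij}\langle x_i,y_j\rangle]$ subject to $|x_i|,|y_j|\le1$ and $\|X\|_{\rm op}^2,\|Y\|_{\rm op}^2\le(1+\gamma)n/d$.
> 2. Let $\tilde X,\tilde Y$ be the Frobenius projections of $X,Y$ onto $\mathcal C$.
> 3. **Return** $B=\sqrt d\,\tilde X\tilde Y^\top$.

**Remark (Running time).** Step 1 is a semidefinite program in the Gram matrix of the $2n$ vectors. Maximizing over $\Lambda\in\mathcal L$ is a semidefinite program of size $n^{O(q)}$, and it gives a separation oracle for $\mathcal C$. This set is bounded and contains a Frobenius ball of radius $d^{-1/2}$. So the ellipsoid method solves both steps to any inverse-polynomial accuracy in polynomial time [Grötschel et al., 1988]. We write the proofs for exact solutions. They use only feasibility, the objective value, and non-expansiveness of the projection, so numerical errors change only constants and $\mathrm{ngl}$ terms.

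Let $\mathcal E=\{(i,j):S_{ij}\ne T_{ij}\}$ be the set of mistakes, and put
$$\Delta=\sqrt d\,XY^\top-A,\qquad\tilde\Delta=B-A.$$
For a frame $O$, define
$$\xi_i=x_i-O^\top u_i,\qquad\zeta_j=y_j-O^\top v_j,\qquad D^2=\hat{\mathbb E}_i|\xi_i|^2+\hat{\mathbb E}_j|\zeta_j|^2.$$
Define $\tilde\xi_i,\tilde\zeta_j$ in the same way from $\tilde X,\tilde Y$.

**Lemma 3.** For regular factors and any sign matrix $S$, there is a frame $O$ such that
$$D^2\lesssim\hat{\mathbb E}\big[\mathbf 1_{\mathcal E}|\Delta|\big]+\mathrm{ngl}.$$

Fix this frame. Rows can have very different errors, so the analysis gives each entry its own scale. Let $\theta_i$ be the smallest element of $\mathcal T$ that is at least $\max(|\xi_i|,|\tilde\xi_i|)$, and define $\phi_j$ from $\zeta_j,\tilde\zeta_j$ in the same way. Put
$$\rho_{ij}=\max(\theta_i,\phi_j),\qquad\Theta^2=\hat{\mathbb E}_i\theta_i^2+\hat{\mathbb E}_j\phi_j^2.$$
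By (R1), projection onto $\mathcal C$ does not increase the distance to $UO$ or $VO$. Hence
$$\hat{\mathbb E}_i|\tilde\xi_i|^2+\hat{\mathbb E}_j|\tilde\zeta_j|^2\le D^2,\qquad\Theta^2\le8(D^2+\epsilon_0^2).\tag{3}$$

For $h>0$, define the weighted average over a band,
$$\mu_h[F]=\hat{\mathbb E}\big[\rho\,\mathbf 1\{|A|\le h\rho\}F\big].$$

**Lemma 4.** For regular factors, any sign matrix $S$, and uniformly over $h>0$,
$$\mu_h[1]\lesssim h\Theta^2+\mathrm{ngl},\qquad\mu_h[(\Delta/\rho)^2]\lesssim h\Theta^2+\mathrm{ngl},$$
$$\mu_h[(\tilde\Delta/\rho)^q]\le(C_1q)^{q/2}h\Theta^2+\mathrm{ngl}.$$

Thus the $q$-th moment of the projected error has Gaussian growth inside every band.

### 4.3 Stationary predictors are accurate

One condition covers both noise models. Let $\nu_{ij}=(1-T_{ij}M_{ij}/\lambda)_+$, and assume
$$\hat{\mathbb E}\,\nu^4\le\epsilon^{C_0}.\tag{4}$$

**Lemma 5.** Suppose the factors are regular, (4) holds, and $P$ is stationary. Then $B=\mathrm{Refit}(\operatorname{sign}P)$ satisfies $\hat{\mathbb E}(B-A)^2\le4q\epsilon_0^2$.

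By Lemma 4, $B$ locates $A$ to within about $L\rho\asymp\sqrt q\,\rho$. Our polynomial test has degree about $q/2$ and resolves a $1/q$ fraction of that range. Stationarity therefore confines most mistakes to a band of width $\rho/\sqrt q$, which is too thin to explain an error of size $\rho$ in the refit.

## 5 Performance Guarantees

**Theorem 6.** There is an absolute constant $C_0$ such that the following holds. Let $d\ge2$, $\epsilon\in(0,\frac12]$, $\lambda\in(0,1]$ and $n\ge(d/(\lambda\epsilon))^{C_0}$. In the model of Definition 1, suppose the adversary's choice satisfies (4). Then Algorithm 1 runs in time $n^{O(1)}$ and uses at most
$$(d/(\lambda\epsilon))^{C_0}\,n\log n$$
observations. With probability at least $1-n^{-1/5}$, its output $\hat A$ has rank at most $d$ and satisfies
$$\frac1{n^2}\|\hat A-A\|_F^2\le\epsilon^2,\qquad\frac1{n^2}\big|\{(i,j):\operatorname{sign}\hat A_{ij}\ne T_{ij}\}\big|\le\epsilon.$$

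The assumption on $n$ holds whenever the stated number of observations is at most $n^2$.

*Proof.* Let $E_1$ be the event that the factors are regular, and $E_2$ the event that the algorithm returns with a stationary predictor. By Lemmas 1 and 2, $E_1\cap E_2$ has probability at least $1-n^{-1/5}$ when $C_0$ is large. The bounds on observations and time follow from Lemma 2, the definition of $\tau$, and the remark in Section 4.2.

Assume $E_1\cap E_2$. Since $A$ has rank at most $d$, we have $\|\hat A-B\|_F\le\|A-B\|_F$. Lemma 5 gives
$$\hat{\mathbb E}(\hat A-A)^2\le16q\epsilon_0^2\le16qc_0^2\epsilon^4\le\epsilon^2.$$
For any $t>0$, a sign mistake requires $|A_{ij}|\le t$ or $|\hat A_{ij}-A_{ij}|\ge t$. By (R3), the fraction of mistakes is at most
$$Ct+\mathrm{ngl}+16qc_0^2\epsilon^4/t^2.$$
Take $t=\epsilon/(3C)$. Each term is at most $\epsilon/3$ when $c_0$ is small and $C_0$ is large. ∎

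**Corollary 7.** The conclusion of Theorem 6 holds:

1. under $\lambda$-Massart noise, with $\mathrm{poly}(d/(\lambda\epsilon))\,n\log n$ observations;
2. under $(A_0,\alpha)$-Tsybakov noise, with $d^{C_0}(A_0/\epsilon)^{O(1/\alpha)}\,n\log n$ observations.

In each case we assume that $n$ is at least the coefficient of $n\log n$.

*Proof.* In the first case $\nu=0$. In the second, take $\lambda=(\epsilon^{C_0}/A_0)^{(1-\alpha)/\alpha}$. Then $\nu_{ij}\le\mathbf 1\{|M_{ij}|\le\lambda\}$, so (4) holds. ∎

Spectral analyses usually use the sample only through an approximation of $M$ in operator norm. The next result shows that this loses too much information.

**Proposition 8.** Fix $d\ge2$ and an integer $r\ge1$. There are two coupled $\frac14$-Massart instances $(T,M)$ and $(T',M')$ such that, with probability tending to one as $n\to\infty$,
$$\hat{\mathbb E}\,\mathbf 1\{T\ne T'\}\ge9^{-r}/32\qquad\text{and}\qquad\|M-M'\|_{\rm o}\le\Big(\frac r{d-1}\Big)^{r/2}.$$

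The usual operator-norm error bound from $N$ observations is of order $\sqrt{n/N}$. An analysis that uses only this bound therefore needs $N=\Omega_r(nd^r)$ to guarantee error below $9^{-r}/64$. No fixed polynomial in $d$ would cover all accuracies. Algorithm 1 avoids this obstacle by reweighting entries before taking operator norms.

## 6 Conclusions and open problems

Random low-rank matrices can be recovered efficiently from noisy signs with no link function, for every Massart bound and every Tsybakov exponent.

Two questions remain. First, can an efficient algorithm match the linear dependence on $d$ that risk minimization achieves? Second, can the result be extended to anisotropic or log-concave factors? Our proofs of (R2) and (R4) use rotation invariance.

## Appendix A: Key lemmas

### A.1 Proof of Lemma 2

**Estimation.** Condition on $R$ and on the earlier rounds. The matrix $\hat H^{s,t}$ is an average of $m$ independent matrices with mean $H^{s,t}=(R-P)\circ W^{s,t}$. Each has operator norm at most $2n^2$, and both of its second-moment matrices have norm at most $4n^3$. By the matrix Bernstein inequality [Tropp, 2012], with probability $1-n^{-10}$,
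$$\|\hat H^{s,t}-H^{s,t}\|_{\rm o}\lesssim\sqrt{\frac{n\log n}m}+\frac{n\log n}m.$$
Our choice of $m$ makes this error at most $\tau/4$. The algorithm forms at most $n$ such estimates, so we may assume all of them are this accurate.

**Descent.** In step 5 we have $f^\top H^{s,t}g/n\ge3\tau/4$. The matrix $F=nW^{s,t}\circ(fg^\top)$ therefore satisfies $\hat{\mathbb E}[(R-P)F]\ge3\tau/4$ and $\hat{\mathbb E}F^2\le1$. Clipping does not increase the distance to $R$. So the update decreases $\hat{\mathbb E}(R-P)^2$ by at least
$$\tfrac34\tau^2-\tfrac14\tau^2=\tfrac12\tau^2.$$
The initial loss is at most $1$. Hence the algorithm returns within its budget of rounds, having used $O(\tau^{-4}n\log n)$ observations. At that point $\|H^{s,t}\|_{\rm o}\le5\tau/4$ for all $s,t$.

**Passing from $R$ to $M$.** Draw all $N$ positions in advance, and now condition only on these positions and their responses. This fixes the final weights. The other responses remain independent with means $M_{ij}$.

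The part of $(R-M)\circ W^{s,t}$ on the sampled positions has Frobenius norm at most $2\sqrt N$. The remaining part $Q$ has independent centered entries bounded by $2$. In $\mathbb E\operatorname{tr}((QQ^\top)^2)$, only terms with a repeated row or column survive, so this expectation is at most $32n^3$. Thus $\|Q\|_{\rm op}\le n^{7/8}$ with probability at least $1-32n^{-1/2}$.

A union bound over $(s,t)$ gives $\|(R-M)\circ W^{s,t}\|_{\rm o}\le\mathrm{ngl}\le\tau/2$, which proves (2). ∎

### A.2 Proof of Lemma 3

Define
$$J_X=d\,\hat{\mathbb E}_i[u_ix_i^\top],\qquad x_i^\perp=x_i-J_X^\top u_i,\qquad e_X=1-\|J_X\|_F^2/d.$$
Define $J_Y,y_j^\perp,e_Y$ in the same way from $V$ and $Y$. By (R1) and the constraints of the program, $\|J_X\|_{\rm op}\le1+\gamma$ and
$$\hat{\mathbb E}_i|x_i^\perp|^2=\hat{\mathbb E}_i|x_i|^2-\|J_X\|_F^2/d+\mathrm{ngl}\le e_X+\mathrm{ngl}.\tag{5}$$
The same holds for $Y$. In particular $e_X,e_Y\ge-\mathrm{ngl}$.

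Write $T=\sigma d\,UV^\top+K$. The first term contributes to $\hat{\mathbb E}[T_{ij}\langle x_i,y_j\rangle]$ exactly
$$\frac\sigma d\langle J_X,J_Y\rangle_F=\sigma\Big(1-\frac{e_X+e_Y}2-\frac{\|J_X-J_Y\|_F^2}{2d}\Big).$$
By (R2), (1) and (5), the second contributes
$$\hat{\mathbb E}[K_{ij}\langle x_i^\perp,y_j^\perp\rangle]+\mathrm{ngl}\le\frac\sigma6(e_X+e_Y)+\mathrm{ngl}.$$
By (R1) and (R2) we also have $\hat{\mathbb E}[T_{ij}\langle u_i,v_j\rangle]=\sigma+\mathrm{ngl}$. Therefore
$$-\hat{\mathbb E}[T\Delta]\ge\sigma\sqrt d\,\Big(\frac{e_X+e_Y}3+\frac{\|J_X-J_Y\|_F^2}{2d}\Big)-\mathrm{ngl}.$$

The true factors, embedded by any frame, are feasible. So $\hat{\mathbb E}[S\Delta]\ge0$, and
$$-\hat{\mathbb E}[T\Delta]\le\hat{\mathbb E}[(S-T)\Delta]\le2\hat{\mathbb E}[\mathbf 1_{\mathcal E}|\Delta|].$$
Since $\sigma\sqrt d\ge3^{-1/2}$, we obtain
$$e_X+e_Y+\|J_X-J_Y\|_F^2/d\lesssim\hat{\mathbb E}[\mathbf 1_{\mathcal E}|\Delta|]+\mathrm{ngl}.\tag{6}$$

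Let $O$ be the frame obtained by replacing all $d$ singular values of $J_X$ by $1$. For $c\in[0,1+\gamma]$ we have $(1-c)^2\le1-c^2+4\gamma$. Hence $\|J_X-O\|_F^2/d\le e_X+4\gamma$. Now write
$$\xi_i=x_i^\perp+(J_X-O)^\top u_i,\qquad\zeta_j=y_j^\perp+(J_Y-J_X)^\top v_j+(J_X-O)^\top v_j.$$
By (R1) and (5), $D^2$ is at most a constant times the left side of (6), plus $\mathrm{ngl}$. ∎

### A.3 Proof of Lemma 4

**The mass of the band.** We have
$$\rho_{ij}\mathbf 1\{|A_{ij}|\le h\rho_{ij}\}\le\theta_i\mathbf 1\{|A_{ij}|\le h\theta_i\}+\phi_j\mathbf 1\{|A_{ij}|\le h\phi_j\}.$$
Averaging and applying (R3) gives the bound on $\mu_h[1]$.

For the other bounds, write $\Delta=\Delta^{(1)}+\Delta^{(2)}+\Delta^{(3)}$, where
$$\Delta^{(1)}_{ij}=\sqrt d\langle O\xi_i,v_j\rangle,\qquad\Delta^{(2)}_{ij}=\sqrt d\langle u_i,O\zeta_j\rangle,\qquad\Delta^{(3)}_{ij}=\sqrt d\langle\xi_i,\zeta_j\rangle.$$
The matrix $\tilde\Delta$ has the same decomposition with tildes.

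**The linear terms.** Let $p\in\{4,q\}$. In row $i$, the scale $\rho_{ij}$ takes values $t\in\mathcal T$ with $t\ge\theta_i$. Also $|O\xi_i|\le\theta_i$. By (R3),
$$\hat{\mathbb E}_j\big[\rho^{1-p}\mathbf 1\{|A|\le h\rho\}(\Delta^{(1)})^p\big]\le\sum_{t\in\mathcal T,\ t\ge\theta_i}t^{1-p}\theta_i^p(Cp)^{p/2}ht+\mathrm{ngl}\le2(Cp)^{p/2}h\theta_i^2+\mathrm{ngl}.$$
Average over $i$, and treat columns in the same way. After increasing $C$, this gives
$$\mu_h[(\Delta^{(l)}/\rho)^p]\le(Cp)^{p/2}h\Theta^2+\mathrm{ngl}\qquad(l=1,2),\tag{7}$$
with or without tildes. Since $x^2\le1+x^4$, the bound on $\mu_h[1]$ extends (7) to $p=2$.

**The bilinear term.** We treat $p=2$ without tildes and $p=q$ with tildes together, and omit tildes from the notation. In both cases,
$$\hat{\mathbb E}_j(\sqrt d\langle w,\zeta_j\rangle)^p\le(Cp)^{p/2}|w|^p\qquad\text{for all }w\in\mathbb R^{2n}.\tag{8}$$
For $p=2$, this follows from the operator-norm bounds on $Y$ and $V$. For $p=q$, it follows from $\tilde Y,VO\in\mathcal C$ and Minkowski's inequality. Since $\rho_{ij}\ge\theta_i\ge|\xi_i|$, (8) implies
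$$\hat{\mathbb E}[\rho^{2-p}(\Delta^{(3)})^p]\le(Cp)^{p/2}\Theta^2.\tag{9}$$

For $t,t'\in\mathcal T$, let $\pi_t$ be the fraction of rows with $\theta_i=t$, and $\pi'_{t'}$ the fraction of columns with $\phi_j=t'$. Define the nonnegative matrix
$$F^{t,t'}_{ij}=\mathbf 1\{\theta_i=t,\ \phi_j=t'\}(\Delta^{(3)}_{ij})^p.$$
Since $(\Delta_{ij}^{(3)})^p=d^{p/2}\langle\xi_i^{\otimes p},\zeta_j^{\otimes p}\rangle$, (1) gives
$$\|F^{t,t'}\|_{\rm n}\le d^{p/2}(tt')^p\sqrt{\pi_t\pi'_{t'}}.$$
Apply (R4) to $F^{t,t'}$ with width $h\max(t,t')$. Multiply by $\max(t,t')^{1-p}$ and sum over $t,t'$. The powers of $d$ cancel, leaving
$$\mu_h[(\Delta^{(3)}/\rho)^p]\le Cp^2h\Big(\hat{\mathbb E}[\rho^{2-p}(\Delta^{(3)})^p]+(3p)^{p/2}\sum_{t,t'}\max(t,t')^{2-p}(tt')^p\sqrt{\pi_t\pi'_{t'}}\Big)+\mathrm{ngl}.$$
Since $t,t'\le2$, we have $\max(t,t')^{2-p}(tt')^p\le2^{p-2}(tt')^2$. By Cauchy–Schwarz,
$$\sum_tt^2\sqrt{\pi_t}\le\Big(\sum_tt^2\Big)^{1/2}\Big(\sum_tt^2\pi_t\Big)^{1/2}\lesssim\Theta,$$
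and likewise for $\pi'$. Together with (9), this proves (7) for $l=3$ in the two stated cases.

Finally, $|\Delta|^p\le3^p\sum_l|\Delta^{(l)}|^p$, and the same holds with tildes. The two remaining claims follow, with constants independent of $q$. ∎

### A.4 Proof of Lemma 5

Almost surely no entry of $A$ is zero. Define, entrywise,
$$z=SA/\rho,\qquad g(z)=z(1-z/L)^{2k},\qquad\Omega=\{SB\le L\rho/2\}.$$
Then $\mathcal E=\{z<0\}$.

We use the following integration rule. Suppose $F\ge0$ and $\mu_h[F]\le\beta h+\mathrm{ngl}$ for all $h$. If $\chi$ is smooth and decreases from $\chi(0)=1$ to $0$, then
$$\hat{\mathbb E}[\rho F\chi(|z|)]=\int_0^\infty\mu_h[F]\,(-\chi'(h))\,dh\le\beta\int_0^\infty\chi(h)\,dh+\mathrm{ngl}.\tag{10}$$

**Step 1: A one-sided inequality.** We show that
$$\hat{\mathbb E}[\mathbf 1_\Omega\,\rho\,g(z)]\ge-2\epsilon_0^3.\tag{11}$$
Let $G=A(1-z/L)^{2k}$ entrywise, so that $SG=\rho g(z)$ and $G=T|G|$. At every entry,
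$$\frac{(P-M)G}{\max(|P|,\lambda)}\le SG+\nu|G|.\tag{12}$$
To check this, consider two cases.

- If $|P|\ge\lambda$, the left side equals $SG-(TM/|P|)|G|$, and $-TM/|P|\le\nu$.
- If $|P|<\lambda$, it equals $(|P|/\lambda)SG-(TM/\lambda)|G|$, which is at most $SG+(1-TM/\lambda)|G|$.

On the entries with $S=s$ and $\rho=t$, the matrix $G$ agrees with $G^{s,t}=A(1-sA/(Lt))^{2k}$. Averaging (12) over $\Omega$ gives
$$\hat{\mathbb E}[\mathbf 1_\Omega SG]\ge\frac1\lambda\sum_{s,t}\hat{\mathbb E}\big[(P-M)W^{s,t}\,\mathbf 1\{\rho=t\}G^{s,t}\big]-\hat{\mathbb E}[\nu|G|].\tag{13}$$

The indicator of $\{\rho=t\}$ is a difference of two rectangles:
$$\mathbf 1\{\rho_{ij}=t\}=\mathbf 1\{\theta_i\le t\}\mathbf 1\{\phi_j\le t\}-\mathbf 1\{\theta_i<t\}\mathbf 1\{\phi_j<t\}.$$
Also $A_{ij}^l=d^{l/2}\langle u_i^{\otimes l},v_j^{\otimes l}\rangle$. Expanding $G^{s,t}$ and applying (1), we get
$$\|\mathbf 1\{\rho=t\}\circ G^{s,t}\|_{\rm n}\le2\sqrt d\,(1+\sqrt d/\epsilon_0)^{2k}\le2d\,(d/\epsilon_0)^{2k}.$$
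There are at most $2/\epsilon_0$ pairs $(s,t)$. By (2), the first term on the right of (13) has magnitude at most
$$8(\tau/\lambda)(d/\epsilon_0)^{2k+1}=8(\epsilon_0/d)^{6k-1}\le\epsilon_0^3.$$

For the second term, $|G|\le\epsilon_0^{-2k}(1+|A|)^{3q/4}$. By (R3) with $w=u_i$ and $t=\sqrt d$, the average $\hat{\mathbb E}(1+|A|)^q$ is bounded in terms of $q$ alone. Hölder's inequality and (4) give, for large $C_0$,
$$\hat{\mathbb E}[\nu|G|]\le\epsilon^{C_0/4}\epsilon_0^{-2k}\big(\hat{\mathbb E}(1+|A|)^q\big)^{3/4}\le\epsilon_0^3.$$
This proves (11).

**Step 2: Entries where $B$ is inaccurate.** Define
$$\mathcal O=\Big\{|\tilde\Delta|/\rho\ge\tfrac12\max(|z|,L)\Big\},\qquad\omega(z)=L\max(1,|z|/L)^{2k+1}.$$
For $l\ge0$, put $h_l=2^lL$, and consider the entries with $h_l/2<\max(|z|,L)\le h_l$. They satisfy $|A|\le h_l\rho$ and $\omega(z)\le L2^{l(2k+1)}$. Those in $\mathcal O$ also satisfy $|\tilde\Delta|/\rho\ge h_l/4$.

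By the choice of $L$, we have $4\sqrt{C_1q}/h_l=2^{-(l+1)}$. Markov's inequality and Lemma 4 give
$$\hat{\mathbb E}[\rho\,\omega(z)\mathbf 1_{\mathcal O}]\le\sum_{l\ge0}L2^{l(2k+1)}\,2^{-q(l+1)}h_l\Theta^2+\mathrm{ngl}\le2L^22^{-q}\Theta^2+\mathrm{ngl}.\tag{14}$$
The series, including its $\mathrm{ngl}$ terms, converges geometrically because $q=4k\ge2k+4$.

**Step 3: Mistakes lie close to the boundary.** At every entry,
$$\frac{2k}Lz^2\mathbf 1_{\mathcal E}\le-\mathbf 1_\Omega\,g(z)+\frac Lke^{-k|z|/L}+2k\,\omega(z)\mathbf 1_{\mathcal O}.\tag{15}$$
There are five cases.

- In $\Omega$ with $z<0$: here $-g(z)=|z|(1+|z|/L)^{2k}\ge2kz^2/L$.
- In $\Omega$ with $0\le z\le L$: here $g(z)\le ze^{-2kz/L}\le(L/k)e^{-kz/L}$.
- In $\Omega$ with $z>L$: here $|\tilde\Delta|/\rho\ge z-L/2\ge z/2$, so the entry is in $\mathcal O$. Also $g(z)\le\omega(z)$.
- Outside $\Omega$ with $z<0$: here $|\tilde\Delta|/\rho\ge L/2+|z|$, so the entry is in $\mathcal O$. Also $z^2/L\le\omega(z)$.
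- Outside $\Omega$ with $z\ge0$: the left side is zero and the right side is positive.

Multiply (15) by $\rho$ and average. Bound the three terms on the right by (11), (10) and (14) respectively:
$$\frac{2k}L\hat{\mathbb E}[\rho z^2\mathbf 1_{\mathcal E}]\lesssim\epsilon_0^3+(L/k)^2\Theta^2+kL^22^{-q}\Theta^2+\mathrm{ngl}.$$
Put $\kappa=q^{-1/2}$. Then $L/k\lesssim\kappa$ and $L^32^{-q}\lesssim\kappa^3$, so
$$\hat{\mathbb E}[\rho z^2\mathbf 1_{\mathcal E}]\lesssim\kappa^3\Theta^2+\epsilon_0^3+\mathrm{ngl}.\tag{16}$$

**Step 4: The self-bounding inequality.** Let $\chi(h)=(1+h^2/\kappa^2)^{-1}$. By the inequality of arithmetic and geometric means,
$$|\Delta|\le\rho\,(1+z^2/\kappa^2)+\rho\,(\Delta/\rho)^2\chi(|z|).$$
For the first term, use $1\le\mathbf 1\{|z|\le\kappa\}+z^2/\kappa^2$. Lemma 4 and (16) give
$$\hat{\mathbb E}[\mathbf 1_{\mathcal E}\,\rho\,(1+z^2/\kappa^2)]\le\mu_\kappa[1]+2\kappa^{-2}\hat{\mathbb E}[\rho z^2\mathbf 1_{\mathcal E}]\lesssim\kappa\Theta^2+q\epsilon_0^3+\mathrm{ngl}.$$
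Since $\int_0^\infty\chi=\pi\kappa/2$, Lemma 4 and (10) bound the average of the second term by $C\kappa\Theta^2+\mathrm{ngl}$.

Combining these bounds with Lemma 3 and (3),
$$D^2\lesssim q^{-1/2}(D^2+\epsilon_0^2)+q\epsilon_0^3+\mathrm{ngl}.$$
Take $c_0\le q^{-2}$, and take $C_0$ large enough that the $\mathrm{ngl}$ term is at most $\epsilon_0^3$. Then
$$D^2\le Cq^{-1/2}(D^2+\epsilon_0^2),$$
where $C$ does not depend on $q$. We choose $k$ so that $Cq^{-1/2}\le\frac12$, which yields $D^2\le\epsilon_0^2$.

Finally, write $\tilde\Delta_{ij}=\sqrt d\langle\tilde\xi_i,\tilde y_j\rangle+\sqrt d\langle u_i,O\tilde\zeta_j\rangle$. Since $\tilde Y\in\mathcal C$, the first term has mean square at most $2q\,\hat{\mathbb E}_i|\tilde\xi_i|^2$. By (R1), the second has mean square at most $2\hat{\mathbb E}_j|\tilde\zeta_j|^2$. So (3) gives $\hat{\mathbb E}\tilde\Delta^2\le4qD^2\le4q\epsilon_0^2$. ∎

## Appendix B: Auxiliary lemmas

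All function spaces on the sphere use the uniform probability measure. For even $p$, a coordinate of a uniform unit vector in $\mathbb R^d$ has $p$-th moment at most $(p/d)^{p/2}$.

Let $\Pi_{l,d}$ be the Gegenbauer polynomial of degree $l$ for the sphere in $\mathbb R^d$, normalized by $\Pi_{l,d}(1)=1$. We use three standard facts [Atkinson and Han, 2012, Chapter 2].

- **Funk–Hecke formula.** The integral operator with kernel $f(\langle u,v\rangle)$ acts on spherical harmonics of degree $l$ as multiplication by $\mathbb E[f(x)\Pi_{l,d}(x)]$, where $x=\langle u_1,v_1\rangle$.
- **Laplace's formula.** $\Pi_{l,d}(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,Z)^l$, where $Z$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.
- **A consequence of Rodrigues' formula.** For $l\ge1$,
$$\big[(1-x^2)^{(d-1)/2}\Pi_{l-1,d+2}(x)\big]'=-(d-1)(1-x^2)^{(d-3)/2}\Pi_{l,d}(x).\tag{17}$$

The next lemma is an elementary form of the comparison between kernel matrices and integral operators [Koltchinskii and Giné, 2000].

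**Lemma 9.** Let $\psi_1,\dots,\psi_n$ be i.i.d. random functions on the sphere, bounded by $b$ and independent of $V$. Let $\Sigma=\mathbb E[\psi_1\otimes\psi_1]$, an operator on $L^2$. With probability at least $1-2n^{-1/4}$, the matrix $H_{ij}=\psi_i(v_j)$ satisfies
$$\|H\|_{\rm o}\le\|\Sigma\|_{\rm op}^{1/2}+bn^{-1/8}.$$

*Proof.* Let $\Gamma$ be the Gram matrix of the $\psi_i$ in $L^2$. Given the $\psi_i$, each entry of $HH^\top/n$ has mean $\Gamma_{ii'}$ and variance at most $b^4/n$. Hence $\mathbb E\|HH^\top/n^2-\Gamma/n\|_F\le b^2/\sqrt n$.

The matrix $\Gamma/n$ has the same operator norm as $\hat{\mathbb E}_i[\psi_i\otimes\psi_i]$. The expected Hilbert–Schmidt distance of this operator from $\Sigma$ is at most $b^2/\sqrt n$. So $\mathbb E(\|H\|_{\rm o}^2-\|\Sigma\|_{\rm op})_+\le2b^2/\sqrt n$, and Markov's inequality finishes the proof. ∎

When $\psi_i=f(\langle u_i,\cdot\rangle)$, the quantity $\|\Sigma\|_{\rm op}^{1/2}$ is the largest magnitude of a Funk–Hecke eigenvalue of $f$.

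### B.1 Proof of Lemma 1

It suffices to prove (R3) and (R4) for $t$ a power of two in $[1/n,1]$, and (R3) also for $t=\infty$. Other values $t\le1$ follow by rounding up, at the cost of a factor $2$ and an $\mathrm{ngl}$ term. For $t\ge1$, (R4) is immediate from $F\ge0$.

Consider the averages
$$\hat{\mathbb E}_jv_j^{\otimes p},\qquad\hat{\mathbb E}_j\big[\mathbf 1\{|A_{ij}|\le t\}v_j^{\otimes p}\big],\qquad\hat{\mathbb E}_j[K_{ij}v_j],$$
for $p\in\{0,2,4,q\}$, all $i$ and these $t$, together with their analogues for columns. Apply Hoeffding's inequality given $u_i$, and take a union bound. With probability $1-O(1/n)$, every coordinate of every average is within $C\sqrt{d\log n/n}$ of its conditional mean. Assume this event.

**(R1).** The covariance bound follows directly. For the second claim, fix $\Lambda\in\mathcal L$ and a frame $O$, and let $\Xi=\Lambda((Ow)^{\otimes q})$. Viewed as a $d^{q/2}\times d^{q/2}$ matrix, $\Xi$ is positive semidefinite with trace $\Lambda(|Ow|^q)$. This trace is at most $1$, because $|w|^q-|Ow|^q$ is a sum of squares. Hence $\|\Xi\|_F\le1$, and
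$$\hat{\mathbb E}_i\Lambda(\langle u_i,Ow\rangle^q)=\langle\hat{\mathbb E}_iu_i^{\otimes q},\Xi\rangle\le(q/d)^{q/2}\Lambda(|Ow|^q)+\mathrm{ngl}\le2(q/d)^{q/2}.$$

**(R2).** The kernel $\operatorname{sign}(x)$ has eigenvalue $0$ in even degrees and $\sigma$ in degree $1$. Integrating (17) over $[0,1]$ shows that its eigenvalue in odd degree $l$ is $\sigma\Pi_{l-1,d+2}(0)$. For $l\ge3$, Laplace's formula bounds $|\Pi_{l-1,d+2}(0)|$ by the second moment of a coordinate in $\mathbb R^{d+1}$, which is $1/(d+1)\le1/3$.

Subtracting $\sigma dx$ from the kernel removes exactly its degree-one part. Hence $\mathbb E[K_{ij}v_j\mid u_i]=0$, which gives the bound on the row averages. Lemma 9 with $b=1+\sqrt d$ gives the bound on $\|K\|_{\rm o}$.

**(R3).** The variable $a=A_{11}$ has density
$$\varphi(a)=\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\,(1-a^2/d)^{(d-3)/2}.$$
On $[-1,1]$, this lies between two positive absolute constants for all $d\ge2$. So $\Pr(|a|\le t)\le Ct$.

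Write $v_j=xu_i+\sqrt{1-x^2}\,v'$, where $v'$ is a uniform unit vector orthogonal to $u_i$ and independent of $x$. On $\{|A_{ij}|\le t\}$ with $t\le1$,
$$\sqrt d\,|\langle w,v_j\rangle|\le1+\sqrt d\,|\langle w,v'\rangle|.$$
The right side has $L^p$ norm at most $1+\sqrt{2p}$. This gives the required bound on the conditional mean. For $t=\infty$, that mean is at most $p^{p/2}$. The tensor estimates above transfer these bounds to the empirical averages, uniformly in $w$.

**(R4).** We replace the band by a uniformly small function with the same low moments. Fix $t\le1$. Let $Q$ be the orthogonal projection of $\varphi\mathbf 1_{[-t,t]}$, in Lebesgue $L^2[-1,1]$, onto polynomials of degree less than $p$. Legendre polynomials are bounded by $1$ on $[-1,1]$, so
$$\|Q\|_\infty\le\sum_{l<p}\frac{2l+1}2\int_{-t}^t\varphi\lesssim p^2t.$$
Put
$$f_0=\mathbf 1_{[-1,1]}\,Q/\varphi,\qquad f_1=\mathbf 1_{[-t,t]}-f_0.$$
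Then $\|f_0\|_\infty\lesssim p^2t$ and $\mathbb E|f_1(a)|\lesssim p^2t$. By construction, $\mathbb E[f_1(a)a^l]=0$ for all $l<p$. So the kernel $f_1(\sqrt d\langle u,v\rangle)$ has eigenvalue zero in all degrees below $p$.

Now let $l\ge p$ and $|x|\le d^{-1/2}$. The complex number in Laplace's formula has modulus at most $1$, so
$$|\Pi_{l,d}(x)|\le\mathbb E(x^2+Z^2)^{p/2}\le\Big(\frac1d+\frac p{d-1}\Big)^{p/2}\le(3p/d)^{p/2}.$$
Since $f_1$ is supported on $[-1,1]$, every eigenvalue of its kernel has magnitude at most $Cp^2t(3p/d)^{p/2}$. Lemma 9 gives
$$\|f_1(A)\|_{\rm o}\le Cp^2t(3p/d)^{p/2}+\mathrm{ngl},$$
where $f_1$ is applied entrywise. For every $F\ge0$, we then have by (1)
$$\hat{\mathbb E}[\mathbf 1\{|A|\le t\}F]=\hat{\mathbb E}[f_0(A)F]+\hat{\mathbb E}[f_1(A)F]\le\|f_0\|_\infty\hat{\mathbb E}F+\|f_1(A)\|_{\rm o}\|F\|_{\rm n}.$$
This is (R4). Lemma 9 was applied $O(\log n)$ times, which gives the stated probability. ∎

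### B.2 Proof of Proposition 8

Let $\delta=9^{-r}/16$, and fix unit vectors $u,u'$ at angle $\pi\delta$. The function $g(v)=\operatorname{sign}\langle u',v\rangle-\operatorname{sign}\langle u,v\rangle$ has $\|g\|_2=2\sqrt\delta$.

Hypercontractivity on the sphere [Beckner, 1992] gives $\|Q\|_4\le3^{r/2}\|Q\|_2$ for every polynomial $Q$ of degree at most $r$. By Hölder's inequality, $\|Q\|_2\le3^r\|Q\|_1$, and so $|\mathbb E[gQ]|\le\frac12\|Q\|_1$. The Hahn–Banach theorem then yields a function $g_0$ with $\|g_0\|_\infty\le\frac12$ such that $g-g_0$ is orthogonal to all these polynomials.

Let $O_1,\dots,O_n$ be independent Haar orthogonal $d\times d$ matrices. The two instances share $V$, and their row vectors are $O_iu$ and $O_iu'$. Set
$$M_{ij}=\tfrac12T_{ij},\qquad M'_{ij}=\tfrac12\big(T'_{ij}-g_0(O_i^\top v_j)\big).$$
Both instances are $\frac14$-Massart. The fraction of entries with $T\ne T'$ has mean $\delta$ and variance $O(1/n)$, which proves the first claim.

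We have $M'_{ij}-M_{ij}=\psi_i(v_j)$, where $\psi_i(v)=\frac12(g-g_0)(O_i^\top v)$. The operator $\Sigma=\mathbb E[\psi_1\otimes\psi_1]$ commutes with all orthogonal transformations, so it is scalar on each space of spherical harmonics. It vanishes in degrees at most $r$, and its trace is $\frac14\|g-g_0\|_2^2\le\frac14$. Every harmonic space of higher degree has dimension at least $\binom{d+r-2}r\ge((d-1)/r)^r$. Therefore
$$\|\Sigma\|_{\rm op}^{1/2}\le\tfrac12\big(r/(d-1)\big)^{r/2},$$
and Lemma 9 gives the second claim. ∎
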